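# On the De-anonymizability of Nearly Regular Graph Data: Low-Degree Hardness at Every Constant Noise Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much computation De-Anonymization (DA) requires when almost all users are structurally equivalent. The underlying graph follows the configuration model with bounded degrees, and all but $n^{1-\gamma}$ of its $n$ users have the same degree $d\ge3$, where $0<\gamma\le1/2$. Two copies keep each edge with constant probabilities $s_a,s_u$, where $q=s_as_u<1$. Let $\delta=\ln(1/q)/\ln(d-1)$. For every $0<\beta<\delta/(1+\delta)$, we prove that polynomials of degree $n^\beta$ cannot strongly separate the copies from independent graphs, even given $n^{\gamma\beta}$ seeds. Under a natural normalization, they cannot locate a typical user either. This holds however close $q$ is to 1, whereas Erdős–Rényi graphs of large average degree can be matched efficiently once $q$ exceeds Otter's constant $0.338$. Conversely, if $\delta<1$, a positive fraction of the users can be de-anonymized in polynomial time from $n^{\delta+\epsilon}$ seeds, and in time $\exp(n^{\delta+\epsilon})$ without seeds. The exponents $\delta/(1+\delta)$ and $\delta$ differ, but their ratio tends to one as $q\to1$ or $d\to\infty$.**

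## I. Introduction

A structure-based DA attack recovers the identities in a published graph by aligning it with an auxiliary graph on the same users [2], [3]. Ji, Li, Yang, Mittal and Beyah [1] quantified such attacks relative to structural importance. They draw the underlying graph from the configuration model with an arbitrary degree sequence and single out the $\theta n$ users of highest degree. They then give conditions for identifying these users, either from a few seeds or by an attack $\Xi$ that minimizes the edge difference over all $n!$ mappings.

Their framework raises a question about its own extreme case. *If the important users are rare and everyone else has exactly the same degree, can an attack of reasonable cost do what $\Xi$ does?*

The usual approximation suggests that it can. The calculations in [1] use edge probabilities $d_id_j/2m$. With independent edges, these turn a regular sequence into an Erdős–Rényi (ER) graph. At large average degree, ER graphs admit polynomial-time attacks as soon as $s_as_u$ exceeds Otter's constant $\alpha\approx0.338$ [4]–[6].

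However, those attacks compare tree-shaped neighborhoods, and in a regular graph all such neighborhoods are identical. After subsampling, the two neighborhoods of a user are therefore *independent* as unlabeled trees. The remaining information is carried by cycles, seeds and important users, which lie far apart. We determine, up to a constant in the exponent, the polynomial degree up to which this information is useless, and we give attacks of comparable cost.

**Contributions.** In the bounded-degree model of the abstract, we prove the following.

1. At every constant $q<1$, polynomials of degree $n^\beta$ with $\beta<\delta/(1+\delta)$ fail at strong separation and at normalized DA, even with $n^{\gamma\beta}$ seeds (Theorem 1). Thus Otter's threshold has no counterpart here. A version holds for regular graphs of growing degree $n^{o(1)}$ (Theorem 3).
2. The proof introduces a rank inequality (Lemma 2). It reduces a conditional low-degree bound to a count of subgraph shapes, and needs no orthogonal basis for the null model.
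3. When $\delta<1$, a positive fraction of the users can be recovered in polynomial time from $n^{\delta+\epsilon}$ seeds (Theorem 2), or in time $\exp(n^{\delta+\epsilon})$ without seeds (Theorem 5). We also bound the error of $\Xi$ (Theorem 4).

The lower bounds are unconditional statements about polynomials. For general algorithms they are only evidence, since the low-degree heuristic has counterexamples [20].

Section II reviews related work, and Section III gives the model and tools. Sections IV and V treat seed-based and seed-free attacks. Section VI evaluates the exponents, and Section VII concludes.

## II. Related Work

### A. Graph Data DA

Efficient seed-free attacks on sparse ER graphs use tree statistics [4]–[6], [9]. Piccioli et al. [7] adapt message passing to other degree distributions. Community structure can make detection possible below Otter's threshold [21]. Our result goes in the opposite direction.

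Mossel and Xu [8] certify matches by disjoint paths to seeds, and remove the seeds by guessing them. Our attacks adapt both ideas to bounded degrees, together with the use of separate branches from [9].

### B. De-anonymizability Quantification

*1) Unlimited computation:* Besides [1] and [3], sharp results are known for graphs with independent edges [10], [11]. Lemma 4 is a configuration-model version of the orbit estimates in those two papers.

*2) Limited computation:* The closest work is that of Ding, Du and Li [12]. For sparse ER graphs with $q<\alpha$, they rule out strong separation by polynomials of degree $D$ with $\ln D=o(\sqrt{\ln n})$. Li [13] derives hardness of partial recovery in that regime from the low-degree conjecture, by fixing the match of one user. We borrow this device, the exclusion of dense subgraphs from [12], and conditional low-degree bounds from [14]. Our bound holds for every $q<1$ and reaches degree $n^{\Omega(1)}$.

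The calculation in [12] uses the Fourier basis of a product measure. The lack of such a basis is a recognized obstacle for regular graphs [17]. Hardness on random regular graphs has been studied for the different problem of detecting lifts [15], [16]. Robust graph isomorphism is conditionally hard on instances built from 3XOR [18]. Lemma 1 is in the spirit of the eigenvalue bounds for high-order random walks [19], but we prove it directly.

## III. System Model, Definitions, and Preliminaries

### A. Data Model

Fix integers $3\le d\le\Delta$, a real $\gamma\in(0,1/2]$, and $s_a,s_u\in(0,1]$ with $q=s_as_u<1$. The users $V=\{1,\dots,n\}$ have degrees $d_i\in[1,\Delta]$ with sum $2m$. At most $\theta n$ users have $d_i\ne d$, where $\theta\le n^{-\gamma}$. We call them *important*. Regular sequences qualify with $\gamma=1/2$.

User $i$ owns $d_i$ half-edges. A uniform perfect matching $M$ of all half-edges defines the multigraph $G$. The sets $A,B\subseteq M$ keep each edge independently with probabilities $s_a$ and $s_u$. Let $H=A\cap B$.

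A set of $\Lambda\ge0$ seeds is fixed before $M$ is drawn. Let $\pi$ be uniform among the permutations of $V$ that fix every seed. The attacker sees the multigraphs $G^a=\pi A$ and $G^u=B$. We call this law $P$. Under the null law $Q$, the set $B$ is sampled from an independent copy of $M$.

Put
$$b=\ln(d-1),\qquad \delta=\frac{\ln(1/q)}{b},\qquad \nu=q(d-1).$$
Thus $\delta<1$ exactly when $\nu>1$, that is, when $H$ is supercritical.

Each seed forms its own *class*, and the other users are grouped into classes by degree. Non-seeds of degree $d$ are *ordinary*. Let $\Gamma$ be the group of half-edge permutations that send the half-edges of each user onto those of a user in the same class. The letter $C$ denotes constants independent of $n$, and a.a.s. means with probability $1-o(1)$.

### B. Low-Degree Attacks

Polynomials are taken in the adjacency entries of $(G^a,G^u)$.

**Definition III.1.** A polynomial $f$ *strongly separates* $P$ and $Q$ if
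$$\sqrt{\operatorname{Var}_Pf}+\sqrt{\operatorname{Var}_Qf}=o(|E_Pf-E_Qf|).$$

**Definition III.2.** A *degree-$D$ attack* on user $i$ is a family $(f_v)_{v\in V}$ of polynomials of degree at most $D$ such that $E\sum_vf_v^2=O(1)$ under both $P$ and $Q$. Its *accuracy* is $E_Pf_{\pi(i)}$.

To see why this normalization is natural, take any algorithm that outputs one guess for $\pi(i)$. The indicator vector of its guess has norm one on every input, and its accuracy is its success probability. A polynomial vector that approximates it in $L^2$ under both laws is an attack in the above sense, with nearly the same accuracy.

### C. Preliminaries

For a set $Y$ of disjoint pairs of half-edges, let $x_Y$ indicate that a matching contains $Y$. Let $\mathcal V_k\subseteq L^2(M)$ be the span of the $x_Y$ with $|Y|\le k$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$, with $\Pi_{-1}=0$. If $A$ is sampled from $M$ at rate $s$, define $T_s:L^2(A)\to L^2(M)$ by $T_sg=E[g(A)\mid M]$.

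**Lemma 1.** *Fix $s\in(0,1]$ and let $D=o(m)$. There is $\bar s=s+o(1)$ with $\bar s\le1$ such that $\|(\Pi_D-\Pi_{k-1})T_s\|^2\le\bar s^{\,k}$ for all $0\le k\le D$.*

*Proof:* The operator $T_s$ is a contraction, which settles $s=1$ and $k=0$. Otherwise, consider $\mathcal K=T_sT_s^*$. This Markov operator keeps each edge with probability $s$ and re-pairs the freed half-edges uniformly.

Let $|Y|=k$. Summing over the part $U$ of $Y$ that is kept gives
$$\mathcal Kx_Y=\sum_{U\subseteq Y}s^{|U|}x_U\,\phi_j(i_U).$$
Here $j=k-|U|$, and $i_U$ counts the edges of $M$ inside the $2j$ half-edges of $Y\setminus U$. The $2j-i_U$ edges touching these half-edges must be removed, and the half-edges must then be paired correctly. Hence
$$\phi_j(i)=(1-s)^{2j-i}\,E\frac1{(2L-1)(2L-3)\cdots(2L-2j+1)},$$
where $L=2j-i+\operatorname{Bin}(m-k-j+i,1-s)$ is the number of removed edges.

Newton's formula on $\{0,\dots,j\}$ gives $\phi_j(i)=\sum_{l\le j}c_l\binom il$, with $|c_j|\le2^j\max\phi_j$. Also, $\binom{i_U}{l}$ is the sum of $x_{Y'}$ over all $l$-edge matchings $Y'$ on those $2j$ half-edges. So $\mathcal K$ preserves $\mathcal V_k$. Modulo $\mathcal V_{k-1}$, the function $\mathcal Kx_Y$ is a combination of $k$-edge indicators whose absolute coefficients sum to at most
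$$\sum_{j=0}^k\binom kj s^{k-j}2^j(2j-1)!!\max\phi_j .$$

Since $L\ge j$, a Chernoff bound gives, for $j\ge1$,
$$(2j-1)!!\,\phi_j\le E(j/L)^j\le(Ck/m)^j+e^{-m/C}.$$
The sum is therefore at most $(s+Ck/m)^k+3^ke^{-m/C}\le\bar s^{\,k}$, uniformly in $k\le D$.

This bounds the spectral radius of $\mathcal K$ on $\mathcal V_k/\mathcal V_{k-1}$. As $\mathcal K$ is self-adjoint, it preserves $\mathcal V_k\ominus\mathcal V_{k-1}$ and has norm at most $\bar s^{\,k}$ there. Taking the maximum over the levels $k,\dots,D$ proves the lemma. □

**Lemma 2 (rank inequality).** *Let $D=o(m)$, and let $\mathcal G$ be a $\Gamma$-invariant event for $M$. Let $R_k$ be the dimension of the space of restrictions to $\mathcal G$ of the $\Gamma$-invariant functions in $\mathcal V_k$. Let $f(A,B)$ be a polynomial of degree at most $D$ in the edge indicators, invariant under $\Gamma$ in each argument. Then, with $\bar q=\bar s_a\bar s_u=q+o(1)$,*
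$$\big(E_P[f\mathbf 1_{\mathcal G}]\big)^2\le E_Q[f^2]\sum_{k=0}^DR_k\,\bar q^{\,k}.$$

*Proof:* Let $J_a$ be the operator $\mathbf 1_{\mathcal G}T_{s_a}$, restricted to the invariant polynomials in $A$ of degree at most $D$. Since $T_sx_Y=s^{|Y|}x_Y$, we have
$$J_a=\mathbf 1_{\mathcal G}\Pi_{k-1}T_{s_a}+\mathbf 1_{\mathcal G}(\Pi_D-\Pi_{k-1})T_{s_a}.$$
Both $T_{s_a}$ and $\Pi_{k-1}$ commute with $\Gamma$, so the first term has rank at most $R_{k-1}$, where $R_{-1}=0$. The second has norm at most $\bar s_a^{\,k/2}$ by Lemma 1. Hence the $j$th singular value satisfies $\sigma_j(J_a)^2\le\bar s_a^{\,k}$ for $j>R_{k-1}$, and it vanishes for $j>R_D$. The same holds for the analogous operator $J_u$.

Expand $f=\sum f_{ij}\,g_i(A)h_j(B)$ in orthonormal bases of the two domains. Then $E_Qf^2=\sum f_{ij}^2$. Because $A$ and $B$ are independent given $M$,
$$E_P[f\mathbf 1_{\mathcal G}]=\sum f_{ij}\langle J_ag_i,J_uh_j\rangle .$$
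Apply Cauchy–Schwarz. By von Neumann's trace inequality,
$$\sum_{i,j}\langle J_ag_i,J_uh_j\rangle^2=\operatorname{tr}(J_aJ_a^*J_uJ_u^*)\le\sum_j\sigma_j(J_a)^2\sigma_j(J_u)^2\le\sum_{k=0}^D(R_k-R_{k-1})\bar q^{\,k}.\qquad\square$$

A *pattern* is a multigraph $F$ whose vertices are colored by classes. An *embedding* sends its vertices injectively to users of the prescribed classes. It also sends its edge-ends injectively to half-edges of those users, so that each edge becomes a pair of $M$. Let $X_F$ count the embeddings. A pattern is *reduced* if it has no isolated vertex and no ordinary leaf.

The next lemma is where exact degrees matter. It fails for independent edges.

**Lemma 3.** *The invariant functions in $\mathcal V_k$ are spanned by the $X_F$ with $F$ reduced and having at most $k$ edges.*

*Proof:* The $\Gamma$-average of $x_Y$ is a multiple of $X_F$, where $F$ is the pattern of $Y$. Suppose that $F$ has an ordinary leaf attached to a vertex $x$, and delete this leaf to get $F'$. Every unused half-edge at $x$ is paired somewhere, so
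$$(d_x-\deg_{F'}x)\,X_{F'}=X_F+\sum_{F''}X_{F''}.$$
Each $F''$ adds to $F'$ an edge from $x$ to an existing vertex, or to a new vertex that is not ordinary. It has as many edges as $F$ and fewer ordinary vertices. The pattern $F'$ has fewer edges. If $x$ is isolated in $F'$, deleting it changes $X_{F'}$ only by a constant factor. Induct on the number of edges, and then on the number of ordinary vertices. □

## IV. Seed-based Quantification

### A. Lower Bound

The following theorem includes the seed-free case $\Lambda=0$.

**Theorem 1.** *Fix $0<\beta<\delta/(1+\delta)$, and suppose that $D\le n^\beta$ and $\Lambda\le n^{\gamma\beta}$. Then:*

*(i) no polynomial of degree at most $D$ strongly separates $P$ and $Q$;*

*(ii) every degree-$D$ attack on a non-seed user $i$ has accuracy at most $O(n_i^{-1/2})+o(1)$, where $n_i$ is the size of the class of $i$.*

In particular, an important user also stays hidden whenever the size of its class tends to infinity.

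*Proof:* **Step 1: counting patterns.** Consider connected reduced patterns with $1\le k\le D$ edges, $v$ vertices, $t$ seeds and $p$ important non-seeds. Let $r=k-v+1$ be the cycle rank, and put
$$j=r+t+p,\qquad z=r-1+t+\gamma p,\qquad z_+=\max(z,0).$$
Then $1\le j\le(z+1)/\gamma$. We claim that, for every fixed $\eta>0$ and all large $n$,
$$\#\{\text{patterns with given }k,r,t,p\}\le Ce^{\eta k}(Cn^\beta)^{z_+},\tag{1}$$
$$EX_F\le C^{1+z_+}e^{(b+\eta)k}n^{-z}.\tag{2}$$

For (1), we build the pattern from a spanning tree.

- The tree has at most $2r+t+p\le2j$ leaves. Its depth-first walk changes direction fewer than $4j$ times, so there are at most $\sum_{l<4j}\binom{2k}l$ trees.
- The vertices that are not ordinary can be placed and colored in at most $\binom{k+1}t\binom{k+1}p\Lambda^t\Delta^p$ ways.
- The other $r$ edges form a multiset of vertex pairs, for which there are at most $(5ek^2/r)^r$ choices.

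Now use $\sum_{l\le u}\binom Nl\le e^{yN}y^{-u}$ and $(k/r)^r\le e^{yk}y^{-r}$ with a small fixed $y>0$. The product of the three counts is at most $C^je^{\eta k/2}k^r\Lambda^t$.

It remains to check that $k^r\Lambda^t\le kn^{\beta z_+}$. This is immediate if $r\ge1$ or $r=t=0$. If $r=0$ and $t\ge1$, the pattern is a tree with at least two leaves, so $t+p\ge2$. Since $\gamma\le1/2$, we get $\gamma t\le t-1+\gamma p=z$. This proves (1).

For (2), there are at most $n^{v-t}\theta^p$ placements of the vertices. All but $O(j)$ vertices are ordinary and have degree two in $F$, because all leaves are among the $t+p$ special vertices and $\sum_x(\deg_Fx-2)=2r-2$. Thus there are at most $C^j(d(d-1))^k$ choices of half-edges. Each choice occurs with probability at most $(2m-2k)^{-k}=((1-o(1))dn)^{-k}$. Multiplying gives (2).

**Step 2: a good event.** Choose $\beta<\beta_1<\delta/(1+\delta)$, so that $\beta_1b/(1-\beta_1)<\delta b=\ln(1/q)$. Choose $\eta$ so small that
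$$\kappa=\frac{b+3\eta}{1-\beta_1}\quad\text{satisfies}\quad\beta_1\kappa+2\eta<\ln(1/q).$$
Call a pattern from Step 1 *admissible* if $z\ln n\le\kappa k$. Let $\mathcal G$ be the event that no inadmissible pattern embeds. This event is $\Gamma$-invariant.

An inadmissible pattern has $z>0$ and $e^{(b+3\eta)k}\le n^{(1-\beta_1)z}$. By (1) and (2),
$$P(\mathcal G^c)\le C\sum_{k\ge1}e^{-\eta k}\sum_{r,t,p:\,z>0}(Cn^{\beta-\beta_1})^z=o(1).$$
The last step is dominated convergence, using $z\ge\gamma(r+t+p)-1$.

An admissible pattern has $(Cn^\beta)^{z_+}\le e^{\beta_1\kappa k}$ for large $n$. Therefore
$$Z:=\sum_{F\text{ admissible}}\bar q^{\,k(F)}\le C\sum_{k\ge1}(k+2)^3e^{(\eta+\beta_1\kappa)k}\bar q^{\,k}=O(1).$$

On $\mathcal G$, the count $X_F$ of a reduced pattern with at most $D$ edges vanishes unless all its components are admissible. By Lemma 3, $R_k$ is at most the number of multisets of admissible patterns with at most $k$ edges in total. Hence
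$$\sum_kR_k\bar q^{\,k}\le\frac1{1-\bar q}\prod_{F\text{ admissible}}\frac1{1-\bar q^{\,k(F)}}\le\frac{e^{Z/(1-\bar q)}}{1-\bar q}=O(1).$$
For every $f$ as in Lemma 2, it follows that
$$|E_P[f\mathbf 1_{\mathcal G}]|\le C\,(E_Qf^2)^{1/2}.\tag{3}$$

**Step 3: separation.** Let $f$ be a polynomial in $(G^a,G^u)$. Define $\bar f(A,B)=E_{\pi,g}f(\pi A,gB)$, with $g$ uniform in $\Gamma$. This polynomial is invariant in each argument. We have $E_P[\bar f\mathbf 1_{\mathcal G}]=E_P[f\mathbf 1_{\mathcal G}]$, because $(gM,gA,gB)$ has the law of $(M,A,B)$ and $\pi$ absorbs $g$. Jensen's inequality gives $E_Q\bar f^2\le E_Qf^2$. So (3) holds for $f$.

If $f$ strongly separated the laws, we could normalize it so that $E_Qf=0$ and $E_Pf=1$. Then $E_Qf^2\to0$, while $E_P[f\mathbf 1_{\mathcal G}]\ge P(\mathcal G)-\sqrt{\operatorname{Var}_Pf}\to1$. This contradicts (3) and proves (i).

**Step 4: recovery.** Run Steps 1 and 2 with $i$ added to the seeds and $\beta$ slightly increased. Let $\Gamma'$ and $\mathcal G'$ be the resulting group and event. With $g$ uniform in $\Gamma'$, the polynomial $E_{\pi,g}f_{\pi(i)}(\pi A,gB)$ is $\Gamma'$-invariant in each argument, since $\Gamma'$ fixes $i$. As in Step 3, inequality (3) gives
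$$E_P[f_{\pi(i)}\mathbf 1_{\mathcal G'}]\le C\,(E_Qf_{\pi(i)}^2)^{1/2}.$$
Under $Q$, the law of $(G^a,G^u,\pi(i'))$ is the same for every $i'$ in the original class of $i$. Thus $E_Qf_{\pi(i)}^2\le n_i^{-1}E_Q\sum_vf_v^2=O(1/n_i)$. Finally, Cauchy–Schwarz bounds the contribution from outside $\mathcal G'$ by $\big((1-P(\mathcal G'))\,E_P\sum_vf_v^2\big)^{1/2}=o(1)$. □

### B. An Attack with $n^{\delta+\epsilon}$ Seeds

Assume $\delta<1$, and let $\xi>0$ be the largest root in $[0,1]$ of $\xi=q(1-(1-\xi)^{d-1})$. Our attacks do not depend on the labels of $G^a$, so we identify $\pi(i)$ with $i$ in their analysis.

**Theorem 2.** *Let $\delta<\beta<1$ and $\Lambda\ge n^\beta$. There is a polynomial-time attack that outputs a partial mapping with the following guarantee. Each user $i$ is matched wrongly with probability $o(1)$, and correctly with probability at least $\Pr(\operatorname{Bin}(d_i,\xi)\ge2)-o(1)$.*

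*Proof:* **Parameters.** Use only $\Lambda=\lceil n^\beta\rceil$ seeds. Since $\beta>\delta$, we can choose
$$\frac{1-\beta}{1-\delta}<c<\frac{2-\beta}{2-\delta}<1 .$$
Put $\ell=\lceil c\ln n/b\rceil$ and $\epsilon_0=2-\beta-c(2-\delta)>0$. Fix an integer $K>3/\epsilon_0$.

Let $h=2\lfloor\eta\ln n\rfloor$. Choose $\nu'\in(1,\nu)$ close enough to $\nu$, and $\eta>0$ small enough, that
$$\Delta^{3h}\Big(\frac{\Delta^{3h}+\Lambda}n+\theta\Big)=o(1),\qquad(\nu')^{\ell-h-1}\ge n^{1-\beta+\eta}.$$

Call a user *tame* if its ball of radius $3h$ in $G$ is a tree whose other vertices are ordinary. By the first condition, each user is a.a.s. tame. Let $w(i)$ count the edges at $i$ that start a non-backtracking walk of length $h$ in $H$. Near $i$, the graph $H$ couples with a branching process of offspring law $\operatorname{Bin}(d-1,q)$. So $w(i)$ is asymptotically $\operatorname{Bin}(d_i,\xi)$.

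**The attack.** A *broom* is a rooted tree with $K$ leaves, all at depth $\ell$, whose root has one child and whose branching vertices have depth at most $h$. Join two brooms at their roots. A *witness* for $(x,y)$ consists of injective embeddings of such a tree into $G^a$ and $G^u$. They must send the root to $x$ and $y$ respectively, and each leaf to the same seed in both graphs.

The attack outputs every witnessed pair that conflicts with no other witnessed pair. Each tree has at most $n\Delta^{2K\ell}=n^{O(1)}$ embeddings, and there are polylogarithmically many trees. The running time is therefore polynomial.

**Soundness.** Consider two embeddings of one broom, into $A$ and into $B$, that send its leaves to the same seeds. Their images intersect in a forest, say with $g$ components. We claim that a.a.s. the $K$ leaves never lie in $K$ different components.

If they do, then $g\ge K$. Each component has at most $K+1$ leaves, and is determined by their positions in the two copies. So there are $(\ln n)^{O(g)}$ ways for the copies to overlap.

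Let the broom have $e\le K\ell$ edges. The union of the images has at most $2e$ edges, and its number of vertices minus its number of edges is $2-g$. Only $O(g)$ of its vertices have degree other than two. The two images survive subsampling with probability $q^e$. Counting as for (2), the expected number of occurrences of one overlap type is at most
$$C^gn^{2-g+o(1)}(\Lambda/n)^K\big(q(d-1)^2\big)^{K\ell}=C^gn^{2-g-K(1-\beta)+Kc(2-\delta)+o(1)} .$$
Summing over the brooms, the overlaps and $g\ge K$ gives $n^{2-K\epsilon_0+o(1)}=o(1)$. This proves the claim.

Now take a witness for $(x,y)$. In each of its two brooms, some two leaves lie in one component of the intersection. The embeddings agree along the path between these leaves, and so at their last common ancestor, whose depth is between $1$ and $h$.

The path between the two ancestors passes through the root. If $x\ne y$, it has two different images with the same ends. Then $G$ has a cycle within distance $3h$ of both $x$ and $y$. Hence a.a.s. no tame user belongs to a false witnessed pair.

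**Completeness.** We show that a.a.s. either $w(i)<2$ or $(i,i)$ has a witness inside $H$.

Expose the ball of radius $h$ around $i$. A supercritical branching process with bounded offspring either dies out or grows without bound. By the second moment method, each individual has exponentially many descendants with probability bounded away from zero. So a.a.s. every branch of $H$ at $i$ that reaches depth $h$ contains $K$ vertices at depth $h/2$, each with at least $\ln^2n$ descendants at depth $h$. From two such branches we take $2K$ disjoint sets of descendants, each of size $y=\lceil\ln^2n\rceil$.

Grow these sets together, one generation at a time, by pairing their free half-edges. Call a pairing *bad* if it lands on a user who is already seen or is not ordinary. While $o(n)$ users have been seen, a pairing is bad with conditional probability $o(1)$. A bad pairing destroys at most two potential children. Every other pairing gives a new ordinary child, by an edge that lies in $H$ independently with probability $q$.

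By Chernoff bounds, except with probability $e^{-\Omega(y)}$, each set has at least $\lceil\nu'y\rceil$ children whose other half-edges are all free. Keep exactly this many and repeat. The total number of users seen is $O(\Delta^h+\nu^\ell\ln^3n)=o(n)$, and the total failure probability is $o(1)$.

At depth $\ell-1$, each set has at least $n^{1-\beta+\eta}$ members. By Markov's inequality, a.a.s. only $o(\Lambda)$ seeds are seen in the whole exploration, including the next round. In that round, each pairing gives an $H$-edge to an unseen seed with probability $\Omega(n^{\beta-1})$. So a.a.s. each set reaches its own seed. The resulting $2K$ paths from $i$ form two brooms.

Thus a.a.s. user $i$ belongs to no false pair, and is matched whenever $w(i)\ge2$. □

### C. Extension: Growing Degrees

The lower bound persists at logarithmic and larger degrees, where correlated ER graphs above Otter's threshold can be matched exactly in polynomial time [4].

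**Theorem 3.** *Let all users have degree $d=d(n)$, where $d\to\infty$ and $\ln d=o(\ln n)$. Fix $s_a,s_u$ with $q<1$, fix $\epsilon\in(0,1)$, and put $\beta=(1-\epsilon)\delta$. If $D\le n^\beta$ and $\Lambda\le n^{\beta/2}$, then both conclusions of Theorem 1 hold.*

*Proof:* Here $\beta\to0$ and $n^\beta\to\infty$. Lemmas 1–3 do not use bounded degrees. We have $p=0$ and $z=r+t-1\ge0$, and (1) holds with a constant independent of $d$. In place of (2), use
$$EX_F\le n^{v-t}d^{2k}(dn/2)^{-k}=(2d)^kn^{-z}.$$
Call a pattern admissible if $z\ln n\le(1+\epsilon)bk$, and fix $\eta<\frac12\epsilon^2\ln(1/q)$.

For inadmissible patterns and large $n$, we have $(2de^{2\eta})^k\le n^{z(1+\epsilon/2)/(1+\epsilon)}$. Their expected total number of embeddings is thus at most $C\sum_ke^{-\eta k}\sum_{r,t:\,z\ge1}n^{-\Omega(z)}=o(1)$.

For admissible patterns, $(Cn^\beta)^z\le q^{-(1-\epsilon^2+o(1))k}$, so $Z=O(1)$. The rest of the proof is unchanged, with $\epsilon$ slightly decreased in Step 4. □

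## V. Seed-free Quantification

We return to bounded degrees. A.a.s. $G$ has $o(n)$ loops and parallel edges, so we count edges in the underlying simple graphs, at a uniform cost of $o(n)$. Let $e_H(U)$ count the edges of $H$ inside $U$. For an injection $\sigma:U\to V$, let $\operatorname{ov}_\sigma(U)$ count the edges of $G^a$ inside $U$ that $\sigma$ maps to edges of $G^u$. Over bijections, minimizing the edge difference is the same as maximizing $\operatorname{ov}_\sigma(V)$.

### A. The Edge-Difference Attack

**Lemma 4.** *A.a.s., every injection $\sigma:U\to V$ with fixed-point set $U_0$ satisfies*
$$\operatorname{ov}_\sigma(U)\le e_H(U_0)+|U\setminus U_0|+o(n).$$

*Proof:* Let $E_\sigma$ be the set of pairs $e\subseteq U$ such that both $e$ and $\sigma e$ are edges of $G$. Let $\tau(x)$ be the length of the $\sigma$-cycle through $x$, or $\infty$ if there is none. Let $\tau(e)$ be the larger of the values at the ends of $e$, and put $\psi=1-1/\tau$. We first show that a.a.s. every $\sigma$ satisfies
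$$\sum_{e\in E_\sigma}\psi(e)\le\sum_{x\in U}\psi(x)+Cn/\ln n.\tag{4}$$

The integer $u=\sum_x\psi(x)$ is $|U|$ minus the number of cycles. There are at most $4^nn^u$ injections with a given $u$. Indeed, $\sigma$ is determined by $U$, one representative of each cycle, and the images of the other $u$ points.

Fix $\sigma$, and let $E_\sigma\cup\sigma E_\sigma$ contain $k$ pairs. The arrows $e\mapsto\sigma e$, for $e\in E_\sigma$, divide these pairs into chains and closed orbits. Call a closed orbit *antipodal* if it consists of the opposite pairs of one even cycle of $\sigma$. Let $g$ count all the other pieces.

A chain with $l$ arrows contributes $l$ to $k-g$. So does an antipodal orbit of length $l$. Any other closed orbit of length $l$ has $l\ge\tau(e)$, and contributes $l-1\ge l\psi(e)$. Hence $k-g\ge\sum_{e\in E_\sigma}\psi(e)$.

The $k\le m$ pairs are determined by $g$ starting pairs, the lengths of their pieces, and a set of cycles of $\sigma$. This gives at most $\binom{n^2}g2^k2^n\le C^nn^g$ choices. Each choice lies in $G$ with probability at most $\Delta^{2k}(e/m)^k\le C^nn^{-k}$. A union bound over $\sigma$ and all choices with $k-g>u+C'n/\ln n$, for a large constant $C'$, proves (4).

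Let $S_J$ be the difference of the two sums in (4), restricted to terms with $\tau\le J$. Applying (4) to the restriction of $\sigma$ to $\{\tau\le J\}$ gives $S_J\le Cn/\ln n$ for all $J\le\infty$. Comparing coefficients,
$$|\{e\in E_\sigma:e\not\subseteq U_0\}|-|U\setminus U_0|=S_\infty+\sum_{J\ge2}\Big(\frac1{J-1}-\frac1J\Big)S_J\le\frac{2Cn}{\ln n}.$$
The pairs inside $U_0$ contribute at most $e_H(U_0)+o(n)$ to the overlap. □

**Theorem 4.** *A.a.s., every minimizer of the edge difference errs on at most $\big(E(3-\operatorname{Bin}(d,q))_++o(1)\big)n$ users.*

*Proof:* Let $W$ be the set of errors. The minimizer has overlap at least $e_H(V)-o(n)$. By Lemma 4, at most $|W|+o(n)$ edges of $H$ touch $W$. Thus $\sum_{x\in W}(\deg_Hx-2)\le o(n)$. Sum the inequality $1\le(\deg_Hx-2)+(3-\deg_Hx)_+$ over $W$. Then extend the sum of the last term to $V$ and apply the law of large numbers. □

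### B. A Subexponential Attack

**Theorem 5.** *Let $\delta<1$ and $\epsilon>0$. There is a seed-free attack with running time $\exp(n^{\delta+\epsilon})$ that a.a.s. matches at least $(\Pr(\operatorname{Bin}(d,\xi)\ge3)-o(1))n$ users correctly.*

*Proof:* Fix $\delta<\beta<\min(1,\delta+\epsilon)$ and any $\lceil n^\beta\rceil$ users of $G^u$. Try every injective guess of their positions in $G^a$, and run the attack of Theorem 2 with these seeds. Give each resulting mapping $\sigma$ the score
$$\max_{U\subseteq\operatorname{dom}\sigma}\big(\operatorname{ov}_\sigma(U)-|U|\big),$$
and output a mapping of highest score. The score is the sum of $(\text{edges}-\text{vertices})_+$ over the components of the common subgraph, so it is easy to compute. The total time is $\exp(O(n^\beta\ln n))$.

Put $\omega(x)=(w(x)/2-1)_+$, with $w$ as in Theorem 2. Every set $W$ satisfies
$$e_H(W)-|W|\le\sum_{x\in W}\omega(x).\tag{5}$$
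To see this, repeatedly delete vertices of degree at most one, which does not decrease the left side. In what remains, every edge starts arbitrarily long non-backtracking walks. So each remaining $x$ has degree between $2$ and $w(x)$, and (5) follows.

By the proof of Theorem 2 and Markov's inequality, the correct guess a.a.s. matches all but $o(n)$ users of $W_2=\{x:w(x)\ge2\}$ correctly. A given edge starts a walk of length $h$ but none of length $h+1$ with probability $o(1)$. Hence all but $o(n)$ users $x\in W_2$ have at least $w(x)$ neighbors in $H$ that lie in $W_2$. The correct guess therefore scores at least $\sum_{x\in V}\omega(x)-o(n)$.

Let $U_0$ be the set of users that the output matches correctly. By Lemma 4 and (5), its score is at most $\sum_{x\in U_0}\omega(x)+o(n)$. So $U_0$ misses only $o(n)$ users with $w(x)\ge3$, since each of them has $\omega(x)\ge1/2$.

The radius-$h$ neighborhoods of two given users are asymptotically independent. By Chebyshev's inequality, a.a.s. there are $(\Pr(\operatorname{Bin}(d,\xi)\ge3)+o(1))n$ users with $w\ge3$. □

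## VI. Numerical Evaluation

Table I lists the exponents for $s_a=s_u=s$. The entries come from the formulas and describe the limit $n\to\infty$. They are not measurements on real networks, whose degrees are typically far from regular.

**TABLE I. Lower exponent $\delta/(1+\delta)$ and upper exponent $\delta$.**

| | $s=0.6$ | $s=0.75$ | $s=0.9$ |
|---|---|---|---|
| $d=5$ | 0.424, 0.737 | 0.293, 0.415 | 0.132, 0.152 |
| $d=10$ | 0.317, 0.465 | 0.208, 0.262 | 0.088, 0.096 |
| $d=40$ | 0.218, 0.279 | 0.136, 0.157 | 0.054, 0.058 |
| $d=150$ | 0.170, 0.204 | 0.103, 0.115 | 0.040, 0.042 |

Take a $40$-regular graph with $s=0.6$, the default sampling rate in [1]. By Theorem 4, $\Xi$ errs on fewer than six users per million. Yet polynomials of degree $n^{0.21}$ locate a given user with vanishing accuracy, even with $n^{0.10}$ seeds. With $n^{0.28}$ seeds, polynomial time suffices. Since $q=0.36>\alpha$, the same sampling rate lies in the efficient regime for ER graphs of sufficiently large degree.

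**Remark.** Our bounds do not meet.

- The seed-free exponents differ by the factor $1+\delta$. The lower one measures polynomial degree, and the upper one measures the logarithm of the running time.
- The seed exponents are $\gamma\delta/(1+\delta)$ and $\delta$.
- The lower bounds concern the multigraph model, without conditioning on simplicity. They do not cover $\theta=n^{-o(1)}$.

## VII. Conclusion

In the bounded-degree configuration model with a polynomially small fraction of important users, any constant amount of subsampling defeats polynomials of degree up to a power of $n$. Yet a positive fraction of the users can be recovered in subexponential time whenever $q(d-1)>1$. Replacing exact degrees by independent edges, as is common in de-anonymizability quantification, can therefore hide a computational barrier. It remains open to close the gap between $\delta/(1+\delta)$ and $\delta$, and to find how many important users make efficient DA possible.
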